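\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{The Price of Missing Acknowledgements in Heterogeneous Decentralized Federated Learning over Mobile D2D Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) over device-to-device (D2D) networks often uses the User Datagram Protocol (UDP), so a sender never learns whether its packet arrived. Convergence bounds for such systems contain a discrepancy term that couples data heterogeneity with packet loss. We determine how far this term can be reduced when $N$ mobile clients meet at random. Suppose each client meets $k$ peers per round on average, packets are lost with probability $q$, and the local optima have unit variance. For $\log^2N\ll T\le N^c$, where $c>0$ is an absolute constant, the optimal mean square error after $T$ rounds is $(1+o(1))\,q/((1-q)kNT)$. The lower bound covers all smooth, numerically stable algorithms with states of size $N^c$, including those with identifiers, signed weights and data-dependent topologies. Hence any fixed loss rate rules out linear convergence for polynomially many rounds, although the network has no bottleneck. One acknowledgement bit per packet restores it.
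\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, D2D networks, Topology learning, Data heterogeneity, Unreliable links, Lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} federated learning (DFL) lets mobile devices train a common model by exchanging packets over device-to-device (D2D) links, without a server. Encounters between devices are brief, which favors light transport protocols such as UDP.

However, this choice interacts badly with data heterogeneity. Since clients hold different data, each must enter the common model with the right weight. Since packets are lost without notice, a client does not know how much weight it has already handed over.

Several lines of work address this difficulty. The authors of~\cite{ye} adapt the mixing weights to the link reliabilities, and those of~\cite{lebars} adapt the topology to the data. Wu et al.~\cite{wu} combine the two. They introduce the unreliable links-aware neighborhood discrepancy, the mean square distance between the aggregated and the true gradient, and learn a topology that reduces it. A term governed by this discrepancy remains in their convergence bound. The same error has been analyzed for particular averaging algorithms in~\cite{fz,fh,gh}.

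In contrast, running sums~\cite{hvd} and relaxed ADMM~\cite{admm} converge exactly under unacknowledged losses, which suggests that the discrepancy is only a defect of simple algorithms. But these methods repair a loss when the same link is used again, and two devices in a large mobile population rarely meet twice. Known impossibility results do not settle this case. They concern anonymous deterministic agents~\cite{ht}, specially built directed or crash-prone networks~\cite{ko,cyzg}, or long paths and narrow cuts~\cite{ot,xr}. Under random encounters, information spreads in $O(\log N)$ rounds and every balanced cut carries order $N$ packets per round.

This paper makes three contributions. (1) We prove a lower bound on the discrepancy for every smooth, stable algorithm with short states. For linear algorithms with substochastic mixing weights, no stability assumption is needed. (2) We give explicit weights that attain the bound, including its constant, and obtain an exponential gap between learning with and without acknowledgements. (3) We prove a size-bias identity that all these algorithms obey. Its proof uses no cut. It shows that the influence of the whole future of an execution can be imitated by a short program.

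\section{System Model}
This section defines the learning problem, the class of algorithms and the transmission model.

\subsection{Decentralized optimization without acknowledgements}
The clients minimize $f=\frac1N\sum_i f_i$ with $f_i(w)=\frac12(w-x_i)^2$. The local optima $x_i$ are independent standard Gaussians, and the minimizer is their mean $\bar x$. A lower bound for this problem applies to every problem class that contains it.

Let $m_t^{i,j}=1$ if a packet from $j$ reaches $i$ in round $t\in[T]$, and $m_t^{i,j}=0$ otherwise. Put $R_t^i=\{i\}\cup\{j:m_t^{i,j}=1\}$. In an algorithm of \emph{size} $Q$, client $i$ keeps a control word $C_t^i\in\{0,1\}^Q$ and registers $z_t^i\in\mathbb R^Q$. Initially $C_0^i$ is an arbitrary constant and $z_0^i=x_ie_1$. A packet carries the entire state of its sender.

The \emph{view} of $i$ in round $t$ consists of $t$, $i$, its current contacts and their reliabilities, the set $R_t^i$, and the words $C_{t-1}^j$ for $j\in R_t^i$. By an arbitrary measurable rule, the view determines $C_t^i$ and a map $U$, and
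\begin{equation}
z_t^i=U\big((z_{t-1}^j)_{j\in R_t^i}\big).
\end{equation}
The algorithm is \emph{linear} if every $U$ is linear. Internal randomness is handled by fixing it in advance. The output $w^i$ is the first register of $z_T^i$. For a realization $G$ of the network, define
\begin{equation}
\bar H=\frac1N\sum_{i=1}^N\E_x\big(w^i-\bar x\big)^2 .
\end{equation}
This is the mean of $|\nabla f(w^i)|^2$. It is also the mean square distance between the aggregated gradient $w-w^i$ and the true gradient $w-\bar x$. It is thus the $T$-round version of the discrepancy in~\cite{wu}.

\subsection{Transmission model of mobile D2D networks}
In each round, each pair $\{i,j\}$ is in contact with probability $\rho=k/N$. A contact draws reliabilities $(p_t^{i,j},p_t^{j,i})$ from a law $\nu$ that is invariant under swapping, and both ends learn them. All this is independent across pairs and rounds. For example, $\nu$ may come from the Rayleigh outage formula of~\cite{wu} at a random distance.

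Given the reliabilities, the variables $m_t^{i,j}\sim\mathrm{Bernoulli}(p_t^{i,j})$ are independent. The sender $j$ does not observe $m_t^{i,j}$, and there is no reliable side channel. Without a contact we set $p_t^{i,j}=m_t^{i,j}=0$. The relevant network parameter is
\begin{equation}
\Lambda=(N-1)\rho T\;\E_\nu\Big[\frac{p}{1-p}\Big].
\end{equation}

\section{Convergence Analysis}
This section bounds $\bar H$ from below, under the following assumptions.

\begin{assumption}[Smooth updates]\label{a1}
The algorithm has size $Q$. Every map $U$ satisfies $\|U(0)\|_\infty\le2^Q$, and its partial derivatives are bounded by $Q$ and are $2^Q$-Lipschitz for $\|\cdot\|_\infty$.
\end{assumption}

\begin{assumption}[Bounded horizon]\label{a2}
We have $T\le Q$ and $k\le Q$, and all reliabilities are at most $1-1/Q$.
\end{assumption}

Stack the registers into $z_t\in\mathbb R^{NQ}$ and put
\[
\Theta_t=\frac{\partial z_t}{\partial z_{t-1}},\qquad A_t=\frac{\partial z_t}{\partial x},\qquad b_t=\nabla_{z_t}\sum_i w^i .
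\]
The block matrix $\Theta_t=[\Theta_t^{i,j}]$ is the topology used in round $t$. We have $A_t=\Theta_tA_{t-1}$, $b_{t-1}=\Theta_t^\top b_t$ and $b_T^i=e_1$. Norms without a subscript are Euclidean or spectral.

\begin{assumption}[Numerical stability]\label{a3}
With probability $1-o(1)$ over $G$, for all $x$ and $0\le t\le T$,
\begin{equation}\label{stab}
\text{all rows of $A_t$ have norm}\le Q,\qquad \|b_t\|^2\le Q^2N .
\end{equation}
\end{assumption}

\begin{remark}
Condition~\eqref{stab} holds whenever $\|\Theta_t\cdots\Theta_s\|\le Q$ for all $s\le t$. For a linear algorithm its first part is a power constraint. If its second part fails, independent rounding errors of size $1/Q$ in a single round already add variance above $1/N$ to the average model.
\end{remark}

We can now state the main result. All proofs are in the appendix.

\begin{theorem}\label{t1}
There is an absolute constant $c>0$ with the following property. Let Assumptions~\ref{a1} and~\ref{a2} hold with $Q=\lceil N^c\rceil$. Suppose that either
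\begin{itemize}
\item[(i)] Assumption~\ref{a3} holds, or
\item[(ii)] the algorithm is linear and every $\Theta_t$ is nonnegative with row sums at most one.
\end{itemize}
Then, as $N\to\infty$, with probability $1-o(1)$ over $G$,
\begin{equation}\label{main}
\bar H\ge\frac{1-o(1)}{N(1+\Lambda)} .
\end{equation}
\end{theorem}

\begin{remark}
The class admits momentum, gradient tracking~\cite{nos}, variables for every link ever used, and weights that depend smoothly on the data. None of these improves on~\eqref{main} when run stably. Some polynomial limit on $Q$ is necessary, since with $Q=N$ the clients can flood all the data.

The theorem also covers a static complete network with link reliability $p\le N^{c/2-1}$. Give each directed link reliability $1/\log N$ with probability $p\log N$, and reliability zero otherwise. The deliveries then have the required law, and $\Lambda\sim NpT$.
\end{remark}

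The bound follows from an identity. Define the vectors $X_t^i,\xi_t,\xi\in\mathbb R^N$ by
\[
X_t^i(j)=\frac{m_t^{i,j}-p_t^{i,j}}{1-p_t^{i,j}},\qquad \xi_t=\sum_iX_t^i,\qquad \xi=\sum_t\xi_t .
\]
Thus $\xi(j)$ measures how lucky the transmissions of $j$ have been. It has mean zero and variance $\Lambda$. Let $a^{i,j}=\partial w^i/\partial x_j$, let $\alpha(j)=\sum_ia^{i,j}$ be the total weight of $j$, and put
\[
\Delta=\langle\alpha,\xi-\one\rangle+\sum_ia^{i,i}.
\]

\begin{lemma}[Size-bias identity]\label{l1}
There is an absolute constant $c_0>0$ such that the following holds for large $N$. Let a linear algorithm and the network satisfy Assumptions~\ref{a1} and~\ref{a2} with $\log^2N\le Q\le N^{c_0}$. With probability at least $1-N^{-1/5}$, either~\eqref{stab} fails for some $t$, or $|\Delta|\le N/Q$.
\end{lemma}

\begin{remark}
For an accurate algorithm the term $\sum_ia^{i,i}$ is negligible. The lemma then says that the weights $\alpha$ average $\xi$ to one, whereas equal weights average it to zero. To correct this bias, an algorithm would have to discount the packets of senders that were also heard elsewhere. The proof shows that no sequence of later rounds can do so.
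\end{remark}

\section{Topology Learning}
This section derives weights that attain~\eqref{main}. The objective in~\cite{wu} is the sum of a bias term and an outage variance. Consider its analogue for an imaginary receiver that collects all transmissions $e$ of one client:
\[
\min_\theta\Big[\Big(\sum_e\theta_ep_e-1\Big)^2+\sum_e\theta_e^2p_e(1-p_e)\Big]=\frac1{1+\sum_e\frac{p_e}{1-p_e}} .
\]
The minimizer has $\theta_e\propto1/(1-p_e)$. Theorem~\ref{t1} says that this pooled objective limits the whole class of algorithms. Algorithm~\ref{alg} first distributes the data with these weights and then mixes slowly. It uses $\gamma=1/\log N$, $T_1=T-\lceil\sqrt T\log N\rceil$ and $\Lambda_1=\Lambda T_1/T$.

\begin{algorithm}[h]
\KwIn{$w_0^i=x_i$ at each client $i$.}
\For{$t=1,\dots,T_1$}{
$w_t^i=w_{t-1}^i+\frac1{\Lambda_1}\sum_j\Big(\frac{m_t^{i,j}x_j}{1-p_t^{i,j}}-\frac{p_t^{j,i}x_i}{1-p_t^{j,i}}\Big)$\;}
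\For{$t=T_1+1,\dots,T$}{
$w_t^i=w_{t-1}^i+\gamma\sum_jm_t^{i,j}(w_{t-1}^j-w_{t-1}^i)$\;}
\caption{Optimal aggregation without acknowledgements}\label{alg}
\end{algorithm}

\begin{theorem}\label{t2}
Fix $k>0$ and a law $\nu$ whose reliabilities $(p,p')$ are bounded away from one and satisfy $\E_\nu[pp']>0$. Let $T\le N^c$ and $T/\log^2N\to\infty$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} satisfies Assumptions~\ref{a1}--\ref{a3} with $Q=\lceil N^c\rceil$, and $\E\bar H=(1+o(1))/(N(1+\Lambda))$.
\item[(ii)] If each sender learns at the end of a round which of its packets arrived, a stable linear algorithm with one register has $\E\bar H\le e^{-\Omega(T/\log N)}$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is ordinary randomized gossip~\cite{boyd} and is included for comparison. Reaching $\bar H\le N^{-2}$ takes $O(\log^2N)$ rounds with acknowledgements and more than $N^c$ rounds without them.

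For a constant loss probability $q$, the optimal error is asymptotic to $q/((1-q)kNT)$. This is the error of centralized SGD with gradient noise of variance $q/((1-q)k)$. Unacknowledged loss therefore turns heterogeneity into gradient noise that tracking cannot remove.
\end{remark}

\section{Conclusion}
We determined the optimal discrepancy of DFL over unreliable links with random encounters, for horizons polynomial in the number of clients. Within the class considered, no learned topology improves on weights computed from the link reliabilities alone, whereas acknowledgements give an exponential improvement.

The results are asymptotic, and the exponent $c$ is small and not optimized. They do not cover discontinuous data-dependent coding, coding across independently erased coordinates, or unstable algorithms outside case (ii) of Theorem~\ref{t1}.

\appendix
\subsection{Proof of Lemma~\ref{l1}}
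The proof borrows three standard tools: the energy decrement argument of weak regularity and boosting~\cite{fk,ttv}, Maurey's sampling method, and decoupling (see~\cite{ver} for the last two). We also use Freedman's inequality~\cite{freedman}: a martingale with increments bounded by $L$ and total conditional variance at most $v$ deviates by $y$ with probability at most $2\exp(-y^2/(2v+2Ly))$.

We write $\poly$ for quantities bounded by a power of $Q$ whose exponent is absolute and independent of $c_0$. We take $c_0$ small and $N$ large. An assertion holds \emph{typically} if the probability that it fails while~\eqref{stab} holds is $O(N^{-1/4})$. Set
\[
D=8Q,\quad B=16Q^4,\quad \delta=\frac1{Q^6B},\quad \eta=\frac{\delta}{2QB^2},\quad K=\frac{Q^3}{\eta\delta}.
\]

By Chernoff's bound, with probability at least $1-NT2^{-D}$ no client has more than $D$ contacts in any round. We may therefore modify the algorithm so that a client with more than $D$ contacts uses zero blocks. Every row of $\Theta_t$ then has absolute sum at most $(D+1)Q^2\le B$. When all degrees are at most $D$, the same holds for the columns, so $\|\Theta_t\|\le B$.

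Superscript $i$ denotes the block of client $i$. Fix a round $\tau$, and abbreviate $X^i=X_\tau^i$.

\emph{Step 1: A bounded test signal.}
Let $P$ be the orthogonal projection onto the right singular vectors of $A_{\tau-1}$ with singular value above $N^{1/4}$, and put $\tilde A_t=A_t(I-P)$. Then $\|\tilde A_{\tau-1}\|\le N^{1/4}$, and the rows of $\tilde A_t$ are no longer than those of $A_t$. If the rows of $A_{\tau-1}$ have norm at most $Q$, then $\operatorname{rank}P\le Q^3\sqrt N$.

Let $\sigma\in\{\pm1\}^N$ be uniform and independent of $G$. Let $\mathcal F_t$ be generated by $\sigma$ and the first $t$ rounds. For $y\in\mathbb R^N$, let $y^\pm$ keep the coordinates with $\sigma_j=\pm1$ and zero the others. Define
\begin{align*}
u_t&=\tilde A_t(\xi_\tau^+-\xi_\tau^-)\qquad(\tau\le t\le T),\\
h_\pm^i&=\tilde A_\tau^i(\xi_\tau-X^i)^\pm,\\
g^i&=u_\tau^i-h_+^i=\tilde A_\tau^i\big((X^i)^+-\xi_\tau^-\big).
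\end{align*}
Note that $u_t=\Theta_tu_{t-1}$ for $t>\tau$.

Given $G$ satisfying~\eqref{stab} and the degree bound, each entry of $u_t$ is a Rademacher sum whose coefficients have norm at most $DQ^2$. Next, condition on $\mathcal F_{\tau-1}$, on the contacts and reliabilities of round $\tau$, and on the deliveries to $i$. This determines $\tilde A_\tau^i$. If its rows have norm at most $Q$, each entry of $h_+^i$ is a sum of independent centered terms whose squared ranges total at most $DQ^4$. By Hoeffding's inequality, each of these entries exceeds $B/2$ in absolute value with probability at most $2e^{-Q^2/2}$. Hence typically
\begin{equation}\label{bounded}
\|g\|_\infty\le B,\qquad \|u_t\|_\infty\le B\quad(\tau\le t\le T).
\end{equation}
Steps 2--4 show that $\langle b_\tau,h_+\rangle$ is small.

\emph{Step 2: Programs.}
Let $[y]$ be obtained by clipping the entries of $y$ to $[-B,B]$ and rounding them toward zero to multiples of $\delta$.

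A \emph{program} is a list of $\ell\le K$ instructions. Instruction $l$ produces vectors $\psi_{t,l}\in\mathbb R^{NQ}$ for $\tau\le t\le T$. The \emph{records} and the \emph{predictor} of the program are
\[
s_t^i=(i,C_t^i,\psi_{t,1}^i,\dots,\psi_{t,\ell}^i),\qquad \beta_t=\eta\sum_{l\le\ell}\psi_{t,l}.
\]
For each $t>\tau$, a program also has a finite family $\mathcal R_t$ of \emph{rules}, which map records to $\mathbb R^Q$ and are defined below. Starting from the empty program, we may append any of the following instructions. The new $\psi_t$ is zero at all times not mentioned.
\begin{itemize}
\item[(a)] $\psi_\tau=[g]$, or $\psi_\tau=-[g]$.
\item[(b)] $\psi_T=\operatorname{sign}(b_T-\beta_T)$.
\item[(c)] For some $t>\tau$ and $r\in\mathcal R_t$, set $\psi_{t-1}=d$ and $\psi_t=-[\Theta_td]$, where $d^j=\operatorname{sign}(r(s_{t-1}^j)-\beta_{t-1}^j)$.
\end{itemize}
A record has $\poly$ bits, and $\|\beta_t\|_\infty\le\eta KB=\poly$. Since $b_T$ is constant, induction on $\ell$ gives two properties of every fixed program:
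\begin{itemize}
\item[(L1)] $s_\tau^i$ is a function of $(i,C_\tau^i,[g^i])$.
\item[(L2)] For $t>\tau$, $s_t^i$ is a function of the contacts, reliabilities and incoming deliveries of $i$ in round $t$, and of the records $s_{t-1}^j$ with $j\in R_t^i$.
\end{itemize}

We now define the rules. Fix a program and $t>\tau$, and put
\[
\bar\beta_{t-1}=\E[\Theta_t^\top\beta_t\mid\mathcal F_{t-1}].
\]
A \emph{sample} consists of a client $i$, a set $J\subseteq[N]$, and records at time $t-1$ for $i$ and the members of $J$. For a record $s$ of a client $j$, let $\kappa(s)$ be the sum of two terms:
\begin{itemize}
\item the mean of $(\Theta_t^{j,j})^\top\beta_t^j$ when the contacts of $j$ are $J\setminus\{j\}$;
\item if $i\ne j$, $k$ times the mean of $(\Theta_t^{i,j})^\top\beta_t^i$ when the contacts of $i$ are $(J\cup\{j\})\setminus\{i\}$.
\end{itemize}
The means are over reliabilities and deliveries, with $j$ holding the record $s$. By (L2), $\kappa(s)$ depends only on $s$ and the sample. It is bounded by $\poly$ and vanishes if $|J|>D+1$.

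Draw $i$ uniformly, put each client in $J$ independently with probability $\rho$, and use the actual records. Since $k/N=\rho$ and $\Theta_t^{i,j}=0$ without a contact, $\kappa(s_{t-1}^j)$ has mean $\bar\beta_{t-1}^j$. Hoeffding's inequality and a union bound over $NQ$ entries give a number $n=\poly$ such that, whatever the past, some average $r$ of $n$ functions $\kappa$ satisfies
\begin{equation}\label{rule}
\max_j\|r(s_{t-1}^j)-\bar\beta_{t-1}^j\|_\infty\le\delta .
\end{equation}

Let $\mathcal R_t$ consist of all averages of $n$ functions $\kappa$, over all conceivable samples. This family is deterministic and has at most $2^{\poly}$ members. Consequently the set of programs is deterministic and has at most $2^{\poly}$ members.

\emph{Step 3: Concentration for all programs at once.}
We claim that typically every program satisfies
\begin{align}
|\langle\beta_t,\Theta_ty\rangle-\langle\bar\beta_{t-1},y\rangle|&\le\delta N,\label{c1}\\
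|\langle\beta_\tau,h_+\rangle|&\le\delta N.\label{c2}
\end{align}
Here $t>\tau$, and $y$ is $u_{t-1}$ or any vector $d$ available in instruction (c). By a union bound, it suffices to show that each instance fails with probability at most $2e^{-\sqrt N/\poly}$.

For~\eqref{c1}, condition on $\mathcal F_{t-1}$, which determines $y$. By~\eqref{bounded} we need only consider $\|y\|_\infty\le B$. The term $\langle\beta_t^i,(\Theta_ty)^i\rangle$ is bounded by $\poly$, and by (L2) it depends only on the pairs containing $i$ in round $t$. Changing the outcome of one pair thus changes the sum by at most some $L=\poly$.

Expose the pairs one at a time. The Doob martingale has increments bounded by $L$. Their conditional variances are at most $\rho L^2$, because a pair is out of contact with probability $1-\rho$. The total is at most $NQL^2$, and Freedman's inequality gives failure probability $2e^{-N/\poly}$.

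For~\eqref{c2}, condition on $\mathcal F_{\tau-1}$ and on the contacts and reliabilities of round $\tau$, with all degrees at most $D$. Condition also on the round-$\tau$ deliveries from senders with $\sigma_j=-1$. This fixes $\xi_\tau^-$. Let $\omega_i$ list the remaining deliveries to $i$. The $\omega_i$ are independent, and by (L1) both $(X^i)^+$ and $F^i=(\tilde A_\tau^i)^\top\beta_\tau^i$ are functions of $\omega_i$.

For a uniformly random set $M\subseteq[N]$,
\begin{gather*}
\langle\beta_\tau,h_+\rangle=\sum_{i\ne i'}\langle F^i,(X^{i'})^+\rangle=4\,\E_MZ_M,\\
Z_M=\Big\langle\sum_{i\in M}F^i,\ \sum_{i'\notin M}(X^{i'})^+\Big\rangle .
\end{gather*}
Since $\|\tilde A_\tau\|\le BN^{1/4}$, we always have $\|\sum_{i\in M}F^i\|\le N^{3/4}\poly$. Given $(\omega_i)_{i\in M}$, the variable $Z_M$ is a sum of independent centered terms, and each sender occurs in at most $D$ of them. Hoeffding's lemma yields $\E e^{\lambda Z_M}\le\exp(\lambda^2N^{3/2}\poly)$ for all real $\lambda$. By Jensen's inequality, a bound of the same form holds for $\langle\beta_\tau,h_+\rangle$. So~\eqref{c2} fails with probability at most $2e^{-\sqrt N/\poly}$.

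\emph{Step 4: A program that imitates $b$.}
Fix an outcome satisfying~\eqref{stab}, \eqref{bounded}, \eqref{c1} and~\eqref{c2}. The last two hold for all programs, so we may choose a program with knowledge of the whole outcome.

Start from the empty program. As long as some instruction has
\[
\sum_{t=\tau}^T\langle b_t-\beta_t,\psi_t\rangle\ge\delta N,
\]
append it. Every instruction has $\sum_t\|\psi_t\|^2\le2NQB^2$. Each step therefore lowers $\sum_t\|b_t-\beta_t\|^2$ by at least $2\eta\delta N-2\eta^2NQB^2=\eta\delta N$. By~\eqref{stab} this sum starts at no more than $Q^3N$, so the process stops within $K$ steps.

The final program has $\|b_t-\beta_t\|_1\le Q^2N$. Rounding therefore changes an inner product with $b_t-\beta_t$ by at most $Q^2\delta N$. Since neither (a) nor (b) can be appended,
\begin{equation}\label{ab}
|\langle b_\tau-\beta_\tau,g\rangle|\le2Q^2\delta N,\qquad\|b_T-\beta_T\|_1\le\delta N .
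\end{equation}

For $t>\tau$, take a rule satisfying~\eqref{rule}. Put $\hat\beta^j=r(s_{t-1}^j)$, and let $d$ be as in (c). We have $\|\Theta_td\|_\infty\le B$ and $\langle b_t,\Theta_td\rangle=\langle b_{t-1},d\rangle$. Since (c) cannot be appended,
\begin{align*}
&\langle\beta_t,\Theta_td\rangle-\langle\beta_{t-1},d\rangle\\
&\quad=\langle b_{t-1}-\beta_{t-1},d\rangle-\langle b_t-\beta_t,\Theta_td\rangle\le(Q^2+1)\delta N .
\end{align*}
With~\eqref{rule} and~\eqref{c1}, this gives
\[
\|\hat\beta-\beta_{t-1}\|_1=\langle\hat\beta-\beta_{t-1},d\rangle\le(Q^2+Q+2)\delta N .
\]
Using~\eqref{rule} again, $\|\bar\beta_{t-1}-\beta_{t-1}\|_1\le2Q^2\delta N$.

Now apply~\eqref{c1} with $y=u_{t-1}$ to obtain
\[
|\langle\beta_t,u_t\rangle-\langle\beta_{t-1},u_{t-1}\rangle|\le3Q^2B\delta N .
\]
The quantity $\langle b_t,u_t\rangle$ does not depend on $t$. Summing over $t$ and using~\eqref{ab} gives $|\langle b_\tau-\beta_\tau,u_\tau\rangle|\le4Q^3B\delta N$. Since $h_+=u_\tau-g$, inequalities~\eqref{ab} and~\eqref{c2} yield
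\[
|\langle b_\tau,h_+\rangle|\le5Q^3B\delta N=5N/Q^3 .
\]
Replacing $\sigma$ by $-\sigma$ shows that the same bound typically holds for $h_-$.

\emph{Step 5: The identity.}
Add the two bounds and use $A_\tau^\top b_\tau=\alpha$:
\begin{equation}\label{proj}
\Big|\langle\alpha,(I-P)\xi_\tau\rangle-\sum_i\langle b_\tau^i,A_\tau^i(I-P)X^i\rangle\Big|\le\frac{10N}{Q^3}.
\end{equation}

We first remove $P$. Given $\mathcal F_{\tau-1}$, the variables $X^i(j)$ are centered and uncorrelated, with variance at most $Q^2/N$. Thus $\|P\xi_\tau\|^2$ and $\sum_i\|PX^i\|^2$ have conditional mean at most $Q^2\operatorname{rank}P$. By Markov's inequality both are typically at most $Q^5N^{3/4}$. Since $\|\alpha\|\le\|b_0\|$, the Cauchy--Schwarz inequality and~\eqref{stab} show that deleting $P$ from~\eqref{proj} costs at most $N^{7/8}\poly$.

Write $A_t^{i,j}=\partial z_t^i/\partial x_j$. Call distinct clients $l,j$ \emph{close} if, in round $\tau$, they are in contact or have a common contact. This has probability at most $2Q^2/N$, independently of $\mathcal F_{\tau-1}$. By Markov's inequality, typically
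\[
\sum_{l,j\text{ close}}\|A_{\tau-1}^{l,j}\|^2\le2Q^5N^{1/4}.
\]
If $j=i$ or $j$ is a contact of $i$, then
\[
A_\tau^{i,j}=\Theta_\tau^{i,j}A_{\tau-1}^{j,j}+\sum_{l\in R_\tau^i\setminus\{j\}}\Theta_\tau^{i,l}A_{\tau-1}^{l,j},
\]
and every pair $l,j$ in the last sum is close. By the degree bound, the squared norms of these last sums total at most $N^{1/4}\poly$. By Cauchy--Schwarz, dropping them in the next display costs at most $N^{5/8}\poly$, which we indicate by $\approx$.

Put $S_t=\sum_j\langle b_t^j,A_t^{j,j}\rangle$. For $i\ne j$, the block $\Theta_\tau^{i,j}$ can be nonzero only when $X^i(j)=1$. Hence
\begin{align*}
\sum_i\langle b_\tau^i,A_\tau^iX^i\rangle
&\approx\sum_j\sum_{i\ne j}\langle b_\tau^i,\Theta_\tau^{i,j}A_{\tau-1}^{j,j}\rangle\\
&=S_{\tau-1}-\sum_j\langle b_\tau^j,\Theta_\tau^{j,j}A_{\tau-1}^{j,j}\rangle\\
&\approx S_{\tau-1}-S_\tau .
\end{align*}
So typically $\langle\alpha,\xi_\tau\rangle=S_{\tau-1}-S_\tau+O(N/Q^3)$.

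Finally, $S_0=\langle\alpha,\one\rangle$ and $S_T=\sum_ja^{j,j}$. Summing over $\tau\le T\le Q$ gives $|\Delta|=O(N/Q^2)\le N/Q$. The total failure probability is $O(QN^{-1/4})\le N^{-1/5}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t1}}
Take $c\le c_0/6$ sufficiently small. We work on the event that all degrees are at most $8Q$. We may assume $N\bar H\le1$, since otherwise~\eqref{main} holds. We first show, in both cases, that with probability $1-o(1)$ this assumption implies
\begin{equation}\label{avg}
\E_x\Delta=o(N).
\end{equation}

\emph{Case (i).} We linearize the updates, a device also used in~\cite{ot}. Fix $x$ with $\|x\|_\infty\le N$. Each update is $9Q^3$-Lipschitz for $\|\cdot\|_\infty$, so all registers are bounded by $(N+T2^Q)(9Q^3)^T\le2^{Q^2}$.

Let each client keep in its control word a copy $\hat z_t^i$ of its registers. The copy is updated by the same maps, then clipped to $[-2^{Q^2},2^{Q^2}]$ and rounded to multiples of $2^{-Q^3}$. Then $\|\hat z_t-z_t\|_\infty\le2^{Q^2-Q^3}$.

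Using the Jacobians at the rounded points as blocks defines a linear algorithm of size $Q^5$, whose initial control words depend on the fixed $x$. Its blocks differ entrywise from the true Jacobians by at most $2^{Q+Q^2-Q^3}$. Expanding the products of at most $T$ matrices shows that its $A_t$ and $b_t$ differ entrywise from the true ones by at most $2^{-Q^2}$.

Apply Lemma~\ref{l1} to this algorithm with $Q^5$ in place of $Q$, and integrate over $x$. The joint probability that the original algorithm satisfies~\eqref{stab} and has $|\Delta|>2N/Q^5$ is at most $2N^{-1/5}$. By Markov's inequality, with probability $1-o(1)$ over $G$ the set of such $x$ has measure at most $N^{-1/10}$. Under Assumption~\ref{a3}, $|\Delta|\le N\poly$ for all $x$. This proves~\eqref{avg}.

\emph{Case (ii).} We rescale the registers to make the algorithm stable. For a register $v$ at a given time, let $a_v\ge0$ be its row of $A_t$, let $b_v\ge0$ be its entry of $b_t$, and put $\lambda_v=\|a_v\|+N^{-1/2}\le2$.

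In their control words, the clients also run the algorithm on $\ell=\lceil\log^2N\rceil$ independent random sign inputs, rounding to multiples of $N^{-2}$. The accumulated rounding error is at most $TN^{-2}$. For a fixed vector $a$, the root mean square of its inner products with these inputs is within a factor $3/2$ of $\|a\|$, except with probability $2e^{-\Omega(\ell)}$~\cite{ach}. So with probability $1-o(1)$ every client knows an estimate $\hat\lambda_v\in[\lambda_v/2,2\lambda_v]$ for each of its registers at every time. For the input registers take $\hat\lambda_v=1$.

At all times $t<T$, store register $v$ divided by $\hat\lambda_v$. The outputs do not change. If $v$ uses an earlier register $v'$ with coefficient $\theta$, then $\theta\lambda_{v'}\le\lambda_v$ by nonnegativity. The new coefficients are therefore at most $4$ when the estimates are correct, and we clip them at $4$ otherwise. The new rows have norm at most $2$.

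At each time, $\sum_vb_va_v=\alpha$ and $\sum_vb_v\le N$. Nonnegativity gives
\[
\sum_vb_v^2\hat\lambda_v^2\le8\sum_vb_v^2\|a_v\|^2+\frac8N\sum_vb_v^2\le8\|\alpha\|^2+8N .
\]
By~\eqref{bessel} below, $N\bar H\le1$ implies $\|\alpha\|\le2\sqrt N$. The rescaled algorithm thus satisfies~\eqref{stab}, and its size is at most $Q^5$. Lemma~\ref{l1}, applied conditionally on the sign inputs, proves~\eqref{avg}.

\emph{Conclusion.} Put $\bar a^{i,j}=\E_xa^{i,j}$ and $\bar\alpha=\E_x\alpha$. Gaussian integration by parts gives $\bar a^{i,j}=\E_x[x_jw^i]$. By the inequalities of Bessel and Cauchy--Schwarz,
\begin{equation}\label{bessel}
N\bar H\ge\sum_{i,j}\Big(\bar a^{i,j}-\frac1N\Big)^2\ge\frac1N\|\bar\alpha-\one\|^2 .
\end{equation}
In particular, $|\sum_i\bar a^{i,i}|\le1+\sqrt N$.

Given all contacts and reliabilities, the variables $\xi(j)$ are independent, centered and bounded by $\poly$. Their variances add up to $\sum_{t,i,j}p_t^{i,j}/(1-p_t^{i,j})$, a quantity with mean $N\Lambda$ and variance at most $N\poly$. By Chebyshev's inequality, with probability $1-o(1)$,
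\[
\langle\one,\xi\rangle=o(N),\qquad\|\xi-\one\|^2=N(1+\Lambda)+o(N).
\]
Now~\eqref{avg} gives $\langle\bar\alpha-\one,\xi-\one\rangle=N+o(N)$. By Cauchy--Schwarz, $\|\bar\alpha-\one\|^2\ge(1-o(1))N/(1+\Lambda)$. Substituting into~\eqref{bessel} proves~\eqref{main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}
Constants may depend on $k$ and $\nu$. Note that $\Lambda_1\sim\Lambda=\Theta(T)$. Put $\bar w_t=\frac1N\sum_iw_t^i$ and $V_t=\sum_i(w_t^i-\bar w_t)^2$.

\emph{First phase.} Summing the updates gives
\[
\bar w_{T_1}-\bar x=\frac1{N\Lambda_1}\sum_{t\le T_1}\langle\xi_t,x\rangle,
\]
whose second moment is $1/(N\Lambda_1)$. In $w_{T_1}^i$, the coefficient of $x_i$ has mean zero and variance $O(1/\Lambda)$. Every other coefficient has mean $1/(N-1)$ and variance $O(1/(N\Lambda))$. Hence $\E V_{T_1}=O(N/\Lambda)$.

\emph{Second phase.} The following estimate is of the type proved in~\cite{fh}. Let $\mu=k\,\E_\nu p$. Given $x$ and the past, $w_t^i$ has mean $w_{t-1}^i+\gamma\mu(\bar w_{t-1}-w_{t-1}^i)$, and the variances of the $w_t^i$ total at most $2\gamma^2\mu V_{t-1}$. For large $N$,
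\begin{equation}\label{contract}
\E V_t\le\big((1-\gamma\mu)^2+2\gamma^2\mu\big)\E V_{t-1}\le(1-\gamma\mu)\E V_{t-1}.
\end{equation}
The sum $N\bar w_t$ is a martingale. Deliveries are dependent only within a pair, so its increments have conditional variance at most $4\gamma^2\mu V_{t-1}$. Summing with~\eqref{contract}, for $t\ge T_1$,
\begin{equation}\label{drift}
N^2\,\E(\bar w_T-\bar w_t)^2\le4\gamma\,\E V_t .
\end{equation}
Since $\gamma(T-T_1)\ge\sqrt T\gg\log N$,
\begin{align*}
\E\bar H&=\E(\bar w_T-\bar x)^2+\frac{\E V_T}N\\
&=\frac1{N\Lambda_1}+O\Big(\frac{\gamma}{N\Lambda}+\frac{e^{-\mu\sqrt T}}{\Lambda}\Big)=\frac{1+o(1)}{N(1+\Lambda)} .
\end{align*}

\emph{Stability.} The algorithm is linear with bounded coefficients whenever degrees are at most $\log N$. To bound its coefficients in all cases, let a client with more than $Q$ contacts skip a second-phase update. This occurs with probability $e^{-\Omega(Q\log Q)}$. Skipping a row scales its conditional drift by a factor $1-e^{-\Omega(Q\log Q)}$ common to all clients, and perturbs the variance estimates by terms of order $N^2e^{-\Omega(Q\log Q)}V_{t-1}$. The estimates above therefore persist up to constant factors in the error terms, and Assumptions~\ref{a1} and~\ref{a2} hold.

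With probability $1-o(1)$ all degrees are at most $\log N$. Over any interval of the first phase, the increment of $w$ is then a matrix with absolute row and column sums $O(\log N)$ applied to $x$. The second phase takes convex combinations. So all rows of $A_t$ have norm $O(\log N)$.

For $t\ge T_1$, only the $w$ registers matter. Applying~\eqref{drift} to a fresh standard Gaussian vector in place of $w_t$ gives $\E\|b_t-\one\|^2=O(\gamma N)$. By Markov's inequality and a union bound, with probability $1-O(\gamma)$ we have $\|b_t\|^2=O(QN)$ for all $t\ge T_1$. For $t<T_1$ it follows that $\|b_t\|^2=O(QN\log^2N)\le Q^2N$. This verifies Assumption~\ref{a3} and proves (i).

\emph{Acknowledgements.} Both ends of a contact now know $m_t^{i,j}m_t^{j,i}$. Run the second-phase update from $w_0=x$ for all $T$ rounds, with this product in place of $m_t^{i,j}$. The mean $\bar w_t=\bar x$ is conserved, and~\eqref{contract} holds with $\mu=k\,\E_\nu[pp']$. Hence $\E\bar H=\E V_T/N\le e^{-\gamma\mu T}$. With probability $1-o(1)$ all mixing matrices are doubly stochastic, so the algorithm is stable. This proves (ii). \hfill$\square$

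\end{document}
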